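# Risk Inflation of Testing-Based Model Selection under Unrestricted Heteroskedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of selecting covariates in a sparse linear regression when the disturbance variances are unknown and unrestricted. Cost is measured relative to the risk of least squares on the true submodel. Under homoskedasticity it is at most of order $\log p$ for every design. Under heteroskedasticity, the minimax cost at confidence $1-1/(4p)$ is shown to be $\log p/(1-\rho^2)$ up to absolute constants, where $\rho$ is the largest canonical correlation between two disjoint submodels. This holds for every Gram matrix with $\rho<1$, in the worst case over low-leverage designs with that Gram matrix. Two-sided sparse eigenvalue conditions are therefore necessary and sufficient for logarithmic cost, however much computation is allowed. A polynomial-time procedure built from Eicker–White or cluster-robust score tests satisfies a corresponding oracle inequality with no bound on the ratio of the variances. Forward selection alone has unbounded cost.

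**Keywords:** model selection, heteroskedasticity, risk inflation, oracle inequality, hypothesis testing.

## 1. Introduction

This paper studies how closely a model selection procedure can imitate a researcher who knows which covariates matter, when nothing is known about the variances of the disturbances. The setting is a linear regression with $n$ observations and $p$ covariates, of which at most $s$ are relevant.

Under homoskedasticity the answer is classical. Foster and George (1994) showed that penalized best subset selection inflates the risk of least squares on the true submodel by a factor of order at most $\log p$, whatever the design. Conditions on sparse eigenvalues are then needed only to obtain fast algorithms. Zhang, Wainwright and Jordan (2014) and Lin, Mirrokni and Woodruff (2026) give complexity-theoretic evidence for this role.

Economic data are rarely homoskedastic. Kozbur (2020) analyzes forward selection driven by heteroskedasticity-robust tests and obtains the rate $s\log p/n$. Belloni, Chen, Chernozhukov and Hansen (2012) obtain that rate for a Lasso with estimated penalty loadings, and Belloni, Chernozhukov, Hansen and Kozbur (2016) treat clustered data. These analyses keep the variances of the scores within bounded ratios, so the heteroskedasticity is absorbed into constants.

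The risk of least squares on a submodel $S$, however, has variance term $n^{-1}\sum_i [P_S]_{ii}\sigma_i^2$, where $P_S$ is the hat matrix. With indicators, interactions, or units of very different size, this quantity can differ across submodels by many orders of magnitude. The question here is whether it can be matched up to a logarithm.

The answer depends on one number. Let $\rho(s)$ be the largest canonical correlation between two disjoint sets of at most $s$ covariates, and let $\Gamma(s)=1/(1-\rho(s)^2)$. This is a blockwise variance inflation factor. The main result, Theorem 4, shows that for every Gram matrix with $\Gamma(s)<\infty$, the best attainable risk inflation at confidence $1-\alpha$ is of order

$$\Gamma(s)\,\log(1/\alpha),\qquad \alpha\le 1/(4p),$$

in the worst case over low-leverage designs with that Gram matrix. The upper bound uses no information about the variances. The lower bound applies to all estimators, including those that are told the variances. Under heteroskedasticity, sparse eigenvalue conditions are thus a statistical requirement as well as a computational one.

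The paper also gives a polynomial-time procedure, whose bound involves $\Gamma$ at a larger order. Its probabilistic input is size control for $p$ marginal score tests at the true disturbances. No tests need be controlled uniformly over submodels. Further results show that a leverage condition is unavoidable, and that a procedure which never removes a covariate can be arbitrarily worse than the benchmark.

There are several earlier oracle inequalities for unequal variances. Johnstone and Silverman (1997) treat orthogonal designs with known variances, which is the case $\Gamma=1$. Andrews (1991) treats collections of models much smaller than all subsets, and Arlot (2009) treats histograms. The remainder terms in Dalalyan and Salmon (2012) scale with the largest variance. Hunt et al. (2019) bound the error of a weighted Lasso by the weights on the true support, under conditions involving the ratio of the weights. Dalalyan et al. (2013) and Sharpnack and Kolar (2014) assume a model for the variances. I am not aware of an earlier result that matches the least squares benchmark for non-orthogonal high-dimensional designs under unrestricted variances, or that characterizes when this is possible.

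Several tools are borrowed. Self-normalized score constraints appear in Gautier and Tsybakov (2011), and iterated loadings in Belloni et al. (2012). The stopping rule follows the idea of Lepski (1990). The passage from sparse to general vectors is Maurey's sampling argument, as used by Oliveira (2016). The key estimate, Lemma 2, combines unconditionality of the covariates with the Gaussian averaging behind the little Grothendieck inequality. Kozbur (2020) uses Grothendieck's inequality for a different purpose, and Donoho (1993) discusses the statistical role of unconditional bases.

## 2. Precursor: Exhaustive Testing-Based Selection

This section gives the upper bound in its simplest form, ignoring computation.

### 2.1. Framework

The data consist of a fixed $n\times p$ design $X$, with $p\ge2$ and columns $X_j$, and an outcome

$$y=f+\varepsilon\in\mathbb R^n .$$

Write $\langle a,b\rangle=\mathbb E_n[a_ib_i]=n^{-1}\sum_i a_ib_i$ and $\|a\|^2=\langle a,a\rangle$. Ordinary $\ell_q$ norms are written $|\cdot|_q$, and $\circ$ is the entrywise product. The columns are normalized by $\|X_j\|=1$. Let $G=X'X/n$, and let $P_S$ be the projection onto the span of $\{X_j: j\in S\}$.

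For a positive semidefinite $n\times n$ matrix $\Omega$, define

$$\mathrm{se}_j(\Omega)=n^{-1}(X_j'\Omega X_j)^{1/2},\qquad v_S(\Omega)=n^{-1}\operatorname{tr}(P_S\Omega).$$

If $\varepsilon$ has mean zero and covariance $\Sigma$, then $\mathrm{se}_j(\Sigma)$ is the standard deviation of the score $\langle X_j,\varepsilon\rangle$. The risk of least squares on $S$ is

$$\mathrm E\|P_Sy-f\|^2=\|f-P_Sf\|^2+v_S(\Sigma).$$

Let $\rho(s)$ be the maximum of $\langle u,u'\rangle$ over unit vectors $u,u'$ in the spans of two disjoint sets of at most $s$ covariates. Set

$$\Gamma(s)=\frac1{1-\rho(s)^2}.$$

This is finite exactly when every set of at most $2s$ columns is linearly independent. Finiteness is assumed wherever $\Gamma$ appears.

Let $\varphi_{\min}(k)$ and $\varphi_{\max}(k)$ be the extreme eigenvalues of the principal submatrices of $G$ of size at most $k$. Appendix A.1 shows that

$$\tfrac1{25}\max\{\varphi_{\max}(2s),\ \varphi_{\min}(2s)^{-1}\}\ \le\ \Gamma(s)\ \le\ \varphi_{\max}(2s)/\varphi_{\min}(2s).\tag{2.1}$$

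Standard errors are built from a fixed positive semidefinite $n\times n$ matrix $\Xi$. Given a candidate residual $e$, the estimated covariance is $\widehat\Omega(e)=\Xi\circ ee'$. The choice $\Xi=I$ gives the estimator of White (1980). Blocks of ones give the cluster-robust estimator, and Bartlett weights give the Newey–West estimator.

The associated leverage is

$$h(s)=\max_{|S|\le s}\lambda_{\max}(\Xi\circ P_S).$$

For $\Xi=I$, this is the largest diagonal entry of the hat matrix of a submodel of size at most $s$. By definition,

$$v_S(\widehat\Omega(e))\le h(s)\|e\|^2\qquad\text{for }|S|\le s.\tag{2.2}$$

The $j$th test rejects a candidate residual $e$ when $|\langle X_j,e\rangle|>c_j(e)$.

**Condition 1** (*Hypothesis Tests*). Each critical value $c_j$ is a seminorm on $\mathbb R^n$. There is $\tau>0$ such that $c_j(e)\le\tau\,\mathrm{se}_j(\widehat\Omega(e))$ for all $j$ and $e$.

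For a positive semidefinite $\Omega$, possibly random, define the event

$$\mathscr T(\Omega)=\big\{\,|\langle X_j,\varepsilon\rangle|\le c_j(\varepsilon)\le\tau\,\mathrm{se}_j(\Omega)\ \text{ for all } j\le p\,\big\}.$$

For $\Omega=\widehat\Omega(\varepsilon)$ the second inequality is automatic, and the event says only that no test rejects the true disturbance. The procedures do not use $\Omega$.

The first procedure chooses the most precisely estimated model among those that pass every test. Imprecision is measured by

$$q(S,e)=\max\Big\{\sum_{j\in S}c_j(e)|\delta_j|\ :\ |\delta|_0\le 2s,\ \|X\delta\|\le1\Big\}.$$

**Algorithm 1.** *Exhaustive Testing-Based Selection*

1. Call $(S,\theta)$ *accepted* if $|S|\le s$, $\operatorname{supp}(\theta)\subseteq S$, and no test rejects $y-X\theta$.
2. Return an accepted pair $(\widehat S,\widehat\theta)$ that minimizes $q(S,y-X\theta)$. Return $\widehat\theta=0$ if there is no minimizer.

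### 2.2. Formal Analysis

**Theorem 1.** *Suppose $f=X\theta_0$, where $S_0=\operatorname{supp}(\theta_0)$ has at most $s$ elements. Suppose Condition 1 holds and $\tau^2\,\Gamma(s)\,h(s)\le 28^{-2}$. Then on $\mathscr T(\Omega)$, Algorithm 1 satisfies*

$$\|X\widehat\theta-f\|\le 56\,\tau\sqrt{\Gamma(s)\,v_{S_0}(\Omega)} .$$

The bound is deterministic. It involves the noise only through the variance of least squares on the true submodel, so irrelevant covariates may be arbitrarily noisy. Numerical constants are not optimized anywhere in the paper.

## 3. Testing-Based Selection in Polynomial Time

This section replaces exhaustive search by a sequence of convex programs. It also drops the assumption that $f$ is sparse.

### 3.1. Framework

A natural approach is a Lasso that penalizes each covariate by its critical value. Two difficulties arise. First, the critical values depend on residuals that are not yet available. Second, covariates with very small standard errors are almost free, so arbitrarily many can enter and take the fit outside the range in which $\Gamma$ is controlled.

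The procedure below adds a common margin to all critical values. In each round it halves the margin and updates the residuals. It stops when consecutive fits are too far apart for the current margin.

The inputs are a model size budget $K$ and a number of rounds $T$. Define the norm

$$D(\delta)=\big(\|X\delta\|^2+|\delta|_1^2/K\big)^{1/2}.$$

**Algorithm 2.** *Testing-Based Selection with a Shrinking Margin*

*Initialize.* Set $\theta^0=0$ and $r_t=2^{1-t}\|y\|$. If $y=0$, return $\widehat\theta=0$.

*For* $t=0,\dots,T-1$:

1. Set $\lambda_j=c_j(y-X\theta^t)+r_t/(2\sqrt K)$.
2. Set $\theta^{t+1}\in\arg\min_\theta\ \tfrac12\|y-X\theta\|^2+\sum_j\lambda_j|\theta_j|$.
3. If $D(\theta^{t+1}-\theta^t)>3r_t/2$, discard $\theta^{t+1}$ and break.

*Finish.* Let $\widetilde\theta$ be the last retained iterate. Start from the $\min(K,p)$ covariates with the largest $|\widetilde\theta_j|$. Run $K$ steps of forward selection with outcome $X\widetilde\theta$, each adding the covariate that most reduces the sum of squared residuals, and stopping early if the fit is exact. Return the least squares coefficients $\widehat\theta$ of $X\widetilde\theta$ on the resulting model.

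### 3.2. Formal Analysis

**Condition 2** (*Regularity*). $\ K\ge 56^2\,\Gamma(K)\,s\ $ and $\ \tau^2\,\Gamma(K)\,h(K)\le252^{-2}$.

**Theorem 2.** *Suppose Conditions 1 and 2 hold, and let $f\in\mathbb R^n$ be arbitrary. Then Algorithm 2 returns $\widehat\theta$ with $|\widehat\theta|_0\le2K$, and on $\mathscr T(\Omega)$,*

$$\|X\widehat\theta-f\|\le47\min_{|S|\le s}\Big\{\|f-P_Sf\|+14\,\tau\sqrt{\Gamma(K)\,v_S(\Omega)}\Big\}+2^{2-T}\|y\|.$$

The algorithm uses neither $s$ nor $\Gamma$. It solves at most $T$ convex quadratic programs, and the last term in the bound is a numerical tolerance.

When $\Gamma(K)$ is bounded and $\tau^2$ is of order $\log p$, Condition 2 asks that leverages be at most a small multiple of $1/\log p$. For bounded covariates this follows from $K\log p\ll n$. For indicators of disjoint groups it asks for a multiple of $\log p$ observations per group, however large $s$ is.

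## 4. Examples and Extensions

### 4.1. Heteroskedastic and Clustered Disturbances

Partition the observations into known clusters $g$. Let $\Xi_{il}=1$ if $i$ and $l$ share a cluster, and $\Xi_{il}=0$ otherwise. Pure heteroskedasticity is the case of singleton clusters. Write

$$\zeta_{gj}(e)=n^{-1}\sum_{i\in g}X_{ij}e_i .$$

**Definition 1** (*Robust Score Tests*). Set $c_j(e)=\tau\big(\sum_g\zeta_{gj}(e)^2\big)^{1/2}=\tau\,\mathrm{se}_j(\widehat\Omega(e))$.

**Condition 3** (*Disturbances*). The cluster vectors $\varepsilon_g$ are independent with mean zero, and $\varepsilon$ has covariance $\Sigma$. For some $b\ge1$,

$$\mathrm E(w'\varepsilon_g)^4\le b\,[\mathrm E(w'\varepsilon_g)^2]^2\qquad\text{for all } g \text{ and } w.$$

Condition 3 restricts the shape of each distribution. It places no restriction on the scales.

**Theorem 3.** *Let $0<\alpha<1$, and use Definition 1 with $\tau^2=64\,b\log(3p/\alpha)$. Suppose Conditions 2 and 3 hold. Then there is an event $\mathscr T$ of probability at least $1-\alpha$ such that Algorithm 2 satisfies*

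$$\mathrm E\big[\|X\widehat\theta-f\|^2\,1_{\mathscr T}\big]\le C\min_{|S|\le s}\Big\{\|f-P_Sf\|^2+\tau^2\,\Gamma(K)\,v_S(\Sigma)\Big\}+2^{5-2T}\,\mathrm E\|y\|^2,$$

*where $C$ is an absolute constant. If each $\varepsilon_g$ is symmetrically distributed, the fourth moment condition can be dropped and $\tau^2=2\log(2p/\alpha)$ can be used.*

For comparison, Condition 4 of Kozbur (2020) makes $\Gamma$ and $b$ bounded. With $K=\lfloor K_n/2\rfloor$ in the notation of that paper, it also gives $h(K)=O(Kn^{-5/6})$. Condition 2 then holds for large $n$, and Theorem 3 gives Algorithm 2 the prediction rate found there. Theorem 3 does not require variances bounded above or below, twelfth moments of the covariates, $\ell_1$ bounds on auxiliary regressions, or $K^4\log^3p=o(n)$.

### 4.2. Gaussian Disturbances

One very noisy cluster can make the critical values of Definition 1 needlessly large. The following variant limits the contribution of each cluster. It is the quantity that governs tails of Rademacher sums (Montgomery-Smith, 1990).

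**Definition 2** (*Capped Score Tests*). Set

$$c_j(e)=\max\Big\{\sum_g w_g\,\zeta_{gj}(e)\ :\ |w|_\infty\le1,\ |w|_2\le\tau\Big\}.$$

These tests satisfy Condition 1 by the Cauchy–Schwarz inequality. For independent mean-zero Gaussian clusters and $\tau^2=2\log(3p/\alpha)$, Lemma 6 shows that $\mathscr T(4\Sigma)$ has probability at least $1-\alpha$. Theorems 1 and 2 then hold with $\Omega=4\Sigma$.

## 5. Optimal Risk Inflation

### 5.1. Characterization

Fix $s\ge1$, $0<\alpha\le1/4$, and a partition into clusters. The *risk inflation* $\mathcal R(X)$ is the infimum of the numbers $M$ for which some estimator $\widehat f$ satisfies

$$\mathrm P\Big(\|\widehat f-X\theta_0\|^2\le M\,v_{\operatorname{supp}(\theta_0)}(\Sigma)\Big)\ge1-\alpha\tag{5.1}$$

whenever $y\sim\mathrm N(X\theta_0,\Sigma)$, $|\theta_0|_0\le s$, and $\Sigma$ is positive definite with independent clusters. Let $\Phi$ be the standard normal distribution function.

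**Theorem 4.** *Let $G$ be any Gram matrix with unit diagonal and $\Gamma(s)<\infty$. Let $\tau^2=2\log(3p/\alpha)$.*

1. *Every design with Gram matrix $G$ and $\tau^2\,\Gamma(s)\,h(s)\le28^{-2}$ satisfies*
$$\mathcal R(X)\le112^2\,\tau^2\,\Gamma(s).$$
2. *Let the clusters be singletons. For every $N$ there is a design with Gram matrix $G$ and $h(s)\le1/N$ such that*
$$\mathcal R(X)\ge\Phi^{-1}(1-\alpha)^2\,\Gamma(s).$$
3. *The same lower bound holds for every design with Gram matrix $G$ that consists of $N$ copies of one block of rows, when the copies are the clusters. Such a design has $h(s)\le1/N$.*

*The lower bounds remain true if the estimator is given $\Sigma$.*

For $\alpha\le1/(4p)$, the upper and lower bounds agree up to absolute constants. Take $\alpha=1/(4p)$ and consider the worst design allowed in part 1. By (2.1), its risk inflation is $O(\log p)$ **if and only if** $\varphi_{\max}(2s)$ and $\varphi_{\min}(2s)^{-1}$ are both bounded.

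Theorem 1 of Kozbur (2020) does not involve the maximal sparse eigenvalue, a feature noted there as relevant to factor structures. Theorem 4 shows that the maximal eigenvalue cannot be avoided when the target is the least squares benchmark. For equicorrelated covariates with fixed positive correlation and $2s\le p$, the worst-case inflation is at least of order $s\log p$.

The benchmark cannot be strengthened to generalized least squares. Appendix A.5 shows that the inflation relative to that estimator is infinite on the designs of parts 2 and 3, even when $\Sigma$ is known.

### 5.2. Necessity of Small Leverage

**Theorem 5.** *Let $L=\log(p/(4\alpha))$ and let the clusters be singletons. Let $X$ consist of the normalized indicators of $p$ disjoint groups, each with $m\le L$ observations. Then $\Gamma(s)=1$, $h=h(s)=1/m$, and*

$$\mathcal R(X)\ge h^{-1}e^{2hL-2}.$$

Thus $\mathcal R(X)/L\to\infty$ whenever $hL\to\infty$. For bounded $\Gamma$, the order of the leverage condition in Theorems 1–4 cannot be improved.

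### 5.3. Limits of Forward Selection

The analysis in Kozbur (2020) concludes that early false selections need not be removed, and that the selected model has size $O(|S_0|)$. Neither conclusion extends to the present problem.

**Theorem 6.** *Let the clusters be singletons, and let $N$ be arbitrary.*

1. *There is a design with $p=3$, $\Gamma(2)=5$, and all leverages at most $1/N$ with the following property. Consider forward selection from the empty model that ranks covariates by fit or by the absolute Eicker–White $t$-statistic, uses any stopping rule, and refits $y$ by least squares. For every $M$ there is a Gaussian model with $|S_0|=2$ in which the squared error exceeds $M\,v_{S_0}(\Sigma)$ with probability at least $0.99$.*
2. *For every $s$ there is a design with $\Gamma(s)\le6$ and all leverages at most $1/N$ with the following property. If $X\widehat\theta$ satisfies (5.1) for some finite $M$, then in some model with $|S_0|=1$, it holds that $|\widehat\theta|_0\ge s$ with probability at least $1-2\alpha$.*

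Part 1 is the reason each round of Algorithm 2 may discard covariates. Part 2 is the reason its size bound is stated in terms of the budget.

## 6. Conclusion

Under unrestricted heteroskedasticity, the cost of model selection is a logarithm times a variance inflation factor. Robust score tests attain this cost without any model for the variances.

Three gaps remain. For fixed $\alpha$, the bounds in Theorem 4 differ by a factor of order $\log p$. The sufficient leverage condition is stronger than the necessary one by a factor $\Gamma$. Finally, Algorithm 2 matches the lower bound only when $\Gamma(K)$ is comparable to $\Gamma(s)$, as it is under the usual sparse eigenvalue conditions.

## Appendix A. Proofs

### A.1. Three Geometric Lemmas

**Lemma 1.** *If $|\delta|_0\le2k$ and $|m|_\infty\le1$, then $\|X(m\circ\delta)\|\le5\sqrt{\Gamma(k)}\,\|X\delta\|$.*

*Proof.* Regard $\delta$ and $m$ as vectors with exactly $2k$ coordinates, padding with zeros if needed.

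First suppose $m$ has $k$ entries equal to $1$ and $k$ equal to $-1$. Then $X\delta=u+u'$ and $X(m\circ\delta)=u-u'$, where $u$ and $u'$ lie in the spans of disjoint sets of size at most $k$. With $\rho=\rho(k)$, we have $2|\langle u,u'\rangle|\le\rho(\|u\|^2+\|u'\|^2)$. Hence

$$\|u-u'\|^2\le\frac{1+\rho}{1-\rho}\,\|u+u'\|^2\le4\Gamma(k)\|u+u'\|^2 .$$

Every vertex of the polytope $\{z\in[-1,1]^{2k}:\sum_jz_j=0\}$ is such a balanced sign vector. Indeed, a vertex has at least $2k-1$ coordinates equal to $\pm1$. Their sum is odd, so the remaining coordinate is also $\pm1$. By convexity, the factor $2\sqrt{\Gamma(k)}$ applies throughout the polytope.

A general $m$ is a constant vector with entries in $[-1,1]$ plus twice a point of the polytope. This gives the factor $1+4\sqrt{\Gamma(k)}\le5\sqrt{\Gamma(k)}$. ∎

*Proof of (2.1).* For independent random signs $m$, $\mathrm E\|X(m\circ\delta)\|^2=|\delta|_2^2$. Apply Lemma 1 to $\delta$ and to $m\circ\delta$, and average. For $|\delta|_0\le2s$ this gives

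$$|\delta|_2^2\le25\,\Gamma(s)\|X\delta\|^2,\qquad \|X\delta\|^2\le25\,\Gamma(s)|\delta|_2^2 .$$

This is the left inequality. For the right inequality, let the unit vectors $u=X\delta$ and $u'$ attain $\rho=\rho(s)$, with $\delta$ supported on the first of the two disjoint sets. Then

$$1-\rho^2=\|u-\rho u'\|^2\ge\varphi_{\min}(2s)|\delta|_2^2\ge\varphi_{\min}(2s)/\varphi_{\max}(2s).\qquad ∎$$

The next lemma links marginal standard errors to the risk of least squares.

**Lemma 2.** *For every positive semidefinite $\Omega$, every $S$, and every $\delta$ with $|\delta|_0\le2k$,*

$$\sum_{j\in S}\mathrm{se}_j(\Omega)|\delta_j|\le7\sqrt{\Gamma(k)\,v_S(\Omega)}\ \|X\delta\| .$$

*Proof.* Let $z\sim\mathrm N(0,\Omega)$. Then $\mathrm{se}_j(\Omega)=\sqrt{\pi/2}\;\mathrm E|\langle X_j,z\rangle|$ and $\mathrm E\|P_Sz\|^2=v_S(\Omega)$.

Let $m_j=\operatorname{sign}(\delta_j\langle X_j,z\rangle)$ for $j\in S$, and $m_j=0$ otherwise. The vector $X(m\circ\delta)$ lies in the range of $P_S$. By Lemma 1,

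$$\sum_{j\in S}|\delta_j|\,|\langle X_j,z\rangle|=\langle X(m\circ\delta),P_Sz\rangle\le5\sqrt{\Gamma(k)}\,\|X\delta\|\,\|P_Sz\| .$$

Take expectations and use $5\sqrt{\pi/2}<7$. ∎

The choice $\Omega=nI$ has $\mathrm{se}_j=1$ and $v_S\le|S|$, so Lemma 2 also bounds $|\delta_S|_1$.

**Lemma 3.** *For every positive semidefinite $\Omega$, every $|S|\le K$, and every $\delta\in\mathbb R^p$,*

$$\sum_{j\in S}\mathrm{se}_j(\Omega)|\delta_j|\le7\sqrt{\Gamma(K)\,v_S(\Omega)}\ D(\delta).\tag{A.1}$$

*Under Condition 1, with $\eta=7\tau\sqrt{\Gamma(K)h(K)}$, every $\Delta\in\mathbb R^n$ also satisfies*

$$\sum_{j\in S}c_j(\Delta)|\delta_j|\le\eta\|\Delta\|D(\delta),\qquad\sum_{j\le p}c_j(\Delta)|\delta_j|\le2\eta\|\Delta\|D(\delta).\tag{A.2}$$

*Proof.* Let $B=|\delta_{S^c}|_1$. If $B=0$, then (A.1) follows from Lemma 2. Otherwise, draw $K$ independent indices from $S^c$ with probabilities $|\delta_j|/B$. Form $\bar\delta$ from $\delta_S$ by adding $\operatorname{sign}(\delta_j)B/K$ to coordinate $j$ each time it is drawn.

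Then $|\bar\delta|_0\le2K$, $\bar\delta_S=\delta_S$, and $\mathrm E\bar\delta=\delta$. Since the columns have unit norm,

$$\mathrm E\|X\bar\delta\|^2\le\|X\delta\|^2+B^2/K\le D(\delta)^2 .$$

Apply Lemma 2 to a realization with $\|X\bar\delta\|\le D(\delta)$. This proves (A.1).

The first part of (A.2) follows from (A.1) with $\Omega=\widehat\Omega(\Delta)$, Condition 1, and (2.2).

For the second part, let $J$ index the $\min(K,p)$ largest values of $c_j(\Delta)$. The sum over $J$ is at most $\eta\|\Delta\|D(\delta)$. If $p>K$, choose a sign vector $m$ on $J$ with $\|Xm\|^2\le K$, which exists by averaging over signs. Lemma 2 and (2.2) give $\sum_{j\in J}c_j(\Delta)\le\eta\|\Delta\|\sqrt K$. Hence $c_j(\Delta)\le\eta\|\Delta\|/\sqrt K$ for $j\notin J$. The sum over $J^c$ is therefore at most $\eta\|\Delta\|\,|\delta|_1/\sqrt K\le\eta\|\Delta\|D(\delta)$. ∎

### A.2. Proof of Theorem 1

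Work on $\mathscr T(\Omega)$, so that $(S_0,\theta_0)$ is accepted. For $|S|\le s$, the map $q(S,\cdot)$ is a seminorm. By Lemma 2 and (2.2),

$$q(S_0,\varepsilon)\le7\tau\sqrt{\Gamma(s)v_{S_0}(\Omega)},\qquad q(S,\Delta)\le7\tau\sqrt{\Gamma(s)h(s)}\,\|\Delta\|\le\tfrac14\|\Delta\| .$$

Let $(S,\theta)$ be any accepted pair whose residual $e=y-X\theta$ satisfies $q(S,e)\le q(S_0,\varepsilon)$. Put $\delta=\theta-\theta_0$. Then $X\delta=\varepsilon-e$, and $\delta$ is supported on $S\cup S_0$. Since neither $\varepsilon$ nor $e$ is rejected,

$$\|X\delta\|^2\le\sum_j\big(c_j(\varepsilon)+c_j(e)\big)|\delta_j|\le\big[q(S_0,\varepsilon)+q(S,\varepsilon)+q(S_0,e)+q(S,e)\big]\,\|X\delta\| .$$

Also $q(S,\varepsilon)\le q(S,e)+\frac14\|X\delta\|$ and $q(S_0,e)\le q(S_0,\varepsilon)+\frac14\|X\delta\|$. The bracket is thus at most $4q(S_0,\varepsilon)+\frac12\|X\delta\|$, and so

$$\|X\delta\|\le8\,q(S_0,\varepsilon)\le56\,\tau\sqrt{\Gamma(s)v_{S_0}(\Omega)} .$$

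The pairs just considered form a nonempty closed set, which is bounded by this inequality and (2.1). The minimum in Algorithm 1 is therefore attained, and every minimizer is such a pair. ∎

### A.3. Proof of Theorem 2

Work on $\mathscr T(\Omega)$ and write $\Gamma=\Gamma(K)$. Fix $S$ with $|S|\le s$, and fix $\theta$ supported on $S$ with $X\theta=P_Sf$. Set

$$A=\|X\theta-f\|,\qquad R=A+14\,\tau\sqrt{\Gamma\,v_S(\Omega)} .$$

Condition 2 gives $\eta\le1/36$ and $7\sqrt{\Gamma s/K}\le1/8$.

**Lemma 4.** *If $r=r_t>0$, $r\ge8R$, and $D(\theta^t-\theta)\le r$, then $D(\theta^{t+1}-\theta)\le r/2$.*

*Proof.* Put $\Delta=X\theta^t-f$, so that $\|\Delta\|\le r+A\le9r/8$. Let $\mu=r/(2\sqrt K)$. Since $y-X\theta^t=\varepsilon-\Delta$,

$$|\lambda_j-\mu-c_j(\varepsilon)|\le c_j(\Delta).$$

Put $\delta=\theta^{t+1}-\theta$, $a=\|X\delta\|$, and $l=|\delta|_1/\sqrt K$. The first-order condition for $\theta^{t+1}$ gives

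$$\langle X\theta^{t+1}-y,X\delta\rangle\le\sum_j\lambda_j\big(|\theta_j|-|\theta^{t+1}_j|\big)\le2\sum_{j\in S}\lambda_j|\delta_j|-\sum_j\lambda_j|\delta_j| .$$

The left side is at least $a^2-Aa-\sum_jc_j(\varepsilon)|\delta_j|$. Using $\mu|\delta|_1=rl/2$, it follows that

$$a^2+\frac{rl}2\le\Big[Aa+2\sum_{j\in S}c_j(\varepsilon)|\delta_j|\Big]+\Big[\sum_jc_j(\Delta)|\delta_j|+2\sum_{j\in S}c_j(\Delta)|\delta_j|\Big]+2\mu|\delta_S|_1 .$$

Each of the three terms on the right is at most $rD(\delta)/8$:

- The first is at most $R\,D(\delta)$, by (A.1).
- The second is at most $4\eta\|\Delta\|D(\delta)$, by (A.2).
- The third is at most $7r\sqrt{\Gamma s/K}\,D(\delta)$, by (A.1) with $\Omega=nI$.

Since $D(\delta)\le a+l$, this yields

$$a^2+rl/8\le3ra/8 .$$

Therefore $a\le12r/32$ and $l\le(8/r)(3r/16)^2=9r/32$. Hence $D(\delta)\le15r/32$. ∎

*The initial iterate.* By Lemma 2,

$$\|X\theta\|^2=\langle y,X\theta\rangle-\langle\varepsilon,X\theta\rangle+\langle X\theta-f,X\theta\rangle\le(\|y\|+R)\|X\theta\| .$$

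Lemma 2 also gives $|\theta|_1/\sqrt K\le\|X\theta\|/8$. Thus

$$D(\theta^0-\theta)\le\tfrac98(r_0/2+R)\le\max(r_0,8R).$$

If $y=0$, the first display gives $\|f\|\le2R$, which proves the theorem. Assume now that $y\ne0$.

*The stopping rule.* Let $t^*$ be the first $t\ge0$ with $r_t<8R$, and let $t^*=\infty$ if there is none. By Lemma 4 and induction, for every $t<\min(t^*,T)$,

$$D(\theta^t-\theta)\le r_t,\qquad D(\theta^{t+1}-\theta)\le r_t/2 .$$

The algorithm does not break in these rounds. If $T\le t^*$, it follows that $D(\widetilde\theta-\theta)\le\max(r_T,8R)$.

If $T>t^*$, then $D(\theta^{t^*}-\theta)\le8R$. All later retained steps have total length at most $\sum_{t\ge t^*}3r_t/2=3r_{t^*}\le24R$. In both cases,

$$D(\widetilde\theta-\theta)\le\max(32R,r_T).$$

*The finishing step.* Let $H$ be the starting set and let $B=|\widetilde\theta_{H^c}|_1$. Since $|S|\le|H|$,

$$B\le|\widetilde\theta_{S^c}|_1\le|\widetilde\theta-\theta|_1 .$$

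Let $u_k$ be the residual of $X\widetilde\theta$ after $k$ forward steps. The following argument is standard (Barron et al., 2008). If $u_k\neq0$, then

$$\|u_k\|^2=\langle u_k,X\widetilde\theta_{H^c}\rangle\le B\max_j|\langle u_k,X_j\rangle| .$$

The next step lowers the squared residual by at least $\max_j\langle u_k,X_j\rangle^2\ge\|u_k\|^4/B^2$. So $\|u_k\|^{-2}$ increases by at least $B^{-2}$ per step, and $\|u_K\|\le B/\sqrt K$. Consequently,

$$\|X\widehat\theta-f\|\le A+\|X(\widetilde\theta-\theta)\|+\frac{|\widetilde\theta-\theta|_1}{\sqrt K}\le A+\sqrt2\,D(\widetilde\theta-\theta)\le47R+2^{2-T}\|y\| .$$

The algorithm does not depend on $S$, so the bound may be minimized over $S$. ∎

### A.4. Size of the Tests and Proof of Theorem 3

Arbitrary scales rule out the Lyapunov conditions used in moderate deviation theory. The next lemma avoids them.

**Lemma 5.** *Let $\zeta_g$ be finitely many independent mean-zero variables with $\mathrm E\zeta_g^4\le b(\mathrm E\zeta_g^2)^2<\infty$, where $b\ge1$. Let $W^2=\sum_g\zeta_g^2$. For $L\ge1$,*

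$$\mathrm P\Big(\Big|\sum_g\zeta_g\Big|>8\sqrt{bL}\;W\Big)\le3e^{-L}.$$

*Proof.* Order the variances as $v_1\ge v_2\ge\cdots$, and let $k=\lceil8bL\rceil\le9bL$. By Cauchy–Schwarz,

$$\Big|\sum_{g\le k}\zeta_g\Big|\le3\sqrt{bL}\,W .$$

Let $Z=\sum_{g>k}\zeta_g$ and $B^2=\sum_{g>k}v_g$. If $B=0$ there is nothing more to prove, so assume $B>0$.

For all real $x$, $e^{x-x^2/2}\le1+x+x^2/2$ (Bercu and Touati, 2008). With $Q=\sum_{g>k}\zeta_g^2+2B^2$, independence therefore gives

$$\mathrm E\exp\big(\lambda Z-\lambda^2(Q-B^2)/2\big)\le1\qquad\text{for all real }\lambda .$$

Integrating over $\lambda\sim\mathrm N(0,B^{-2})$, as in de la Peña, Klass and Lai (2004), gives $\mathrm E[BQ^{-1/2}e^{Z^2/(2Q)}]\le1$. Since $\mathrm EQ=3B^2$, Cauchy–Schwarz and Jensen's inequality give $\mathrm Ee^{Z^2/(4Q)}\le3^{1/4}$. Hence $Z^2\le4LQ$ outside an event of probability $3^{1/4}e^{-L}$.

It remains to compare $B$ with $W$. Let $Y_g=(v_k/v_g)\zeta_g^2$ for $g\le k$, and $Y_g=\zeta_g^2$ for $g>k$. The sum $Y=\sum_gY_g$ satisfies

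$$Y\le W^2,\qquad\mathrm EY=kv_k+B^2,\qquad\sum_g\mathrm EY_g^2\le b\,v_k\,\mathrm EY .$$

Chernoff's bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives

$$\mathrm P(Y\le\mathrm EY/2)\le\exp\Big(-\frac{(\mathrm EY)^2}{8\sum_g\mathrm EY_g^2}\Big)\le e^{-k/(8b)}\le e^{-L}.$$

Outside both exceptional events, $B^2\le2W^2$, so $Q\le5W^2$ and $|Z|\le\sqrt{20L}\,W$. Finally, $3+\sqrt{20}<8$ and $1+3^{1/4}<3$. ∎

*Proof of Theorem 3.* Let $\mathscr T=\mathscr T(\widehat\Omega(\varepsilon))$. Apply Lemma 5 to the variables $\zeta_{gj}(\varepsilon)$ for each $j$, with $L=\log(3p/\alpha)$. A union bound gives $\mathrm P(\mathscr T)\ge1-\alpha$. In the symmetric case, condition on the absolute values $|\zeta_{gj}(\varepsilon)|$ and use Hoeffding's inequality instead.

Square the bound of Theorem 2 for a fixed $S$ and take expectations. Independence of the clusters gives $\mathrm E\widehat\Omega(\varepsilon)=\Sigma$, so $\mathrm Ev_S(\widehat\Omega(\varepsilon))=v_S(\Sigma)$. Then minimize over $S$. ∎

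**Lemma 6.** *Let $\varepsilon\sim\mathrm N(0,\Sigma)$ have independent clusters. For the tests of Definition 2 with $\tau^2=2\log(3p/\alpha)$, it holds that $\mathrm P(\mathscr T(4\Sigma))\ge1-\alpha$.*

*Proof.* Fix $j$ and condition on the vector $a=(|\zeta_{gj}(\varepsilon)|)_g$, which determines $c_j(\varepsilon)$. By duality, $a=a'+a''$ with $|a'|_1+\tau|a''|_2=c_j(\varepsilon)$. The signs of the $\zeta_{gj}(\varepsilon)$ are independent and uniform. Hoeffding's inequality applied to $a''$ gives

$$\mathrm P\big(|\langle X_j,\varepsilon\rangle|>c_j(\varepsilon)\big)\le2e^{-\tau^2/2}.$$

Next, $\mathrm Ec_j(\varepsilon)\le\tau\,\mathrm{se}_j(\Sigma)$. Because $|w|_\infty\le1$ in Definition 2, $c_j(\varepsilon)$ is a Lipschitz function of the standardized variables $\zeta_{gj}(\varepsilon)$, with constant $\mathrm{se}_j(\Sigma)$. Gaussian concentration gives

$$\mathrm P\big(c_j(\varepsilon)>2\tau\,\mathrm{se}_j(\Sigma)\big)\le e^{-\tau^2/2}.$$

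Sum both bounds over $j$. ∎

### A.5. Proof of Theorem 4

Part 1 follows from Theorem 1 and Lemma 6.

*Part 3.* Write the repeated block as $\sqrt{n_0}\,Z$, where $Z$ has $n_0$ rows and $Z'Z=G$. Then $n=Nn_0$. Let $\Pi_S$ be the projection onto the columns of $Z$ in $S$. Since $P_S=N^{-1}\mathbf 1\mathbf 1'\otimes\Pi_S$, we have $h(s)\le1/N$.

Let disjoint sets $S_1,S_2$ and Euclidean unit vectors $u_1,u_2$ in the corresponding spans attain $\rho=\rho(s)$. By maximality, $\Pi_{S_1}u_2=\rho u_1$ and $\Pi_{S_2}u_1=\rho u_2$. The unit vector $z=(u_1-u_2)/|u_1-u_2|_2$ therefore satisfies

$$|\Pi_{S_k}z|_2^2=\frac{1-\rho}2\le\frac1{2\Gamma(s)},\qquad k=1,2 .$$

Give each cluster the covariance $I+(\omega-1)zz'$, with $\omega=2s\Gamma(s)$. Then

$$v_{S_k}(\Sigma)\le n^{-1}\big(s+\omega|\Pi_{S_k}z|_2^2\big)\le2s/n ,$$

and the same bound holds for subsets of $S_k$.

For $k=1,2$, let the mean $f_k$ consist of $N$ copies of $tu_k$. Each is of the form $X\theta_0$ with support in $S_k$. By the choice of $t$, the distance $d=\|f_1-f_2\|$ can take any positive value. The Mahalanobis distance between the two models is $d\sqrt{n/\omega}$.

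Suppose (5.1) holds, and take any $d>2\sqrt{2sM/n}$. Choosing the $f_k$ nearer to $\widehat f$ is a test with both error probabilities at most $\alpha$. By the Neyman–Pearson lemma,

$$d\sqrt{n/\omega}\ge2\,\Phi^{-1}(1-\alpha).$$

Letting $d$ decrease to $2\sqrt{2sM/n}$ gives

$$M\ge\frac{\omega}{2s}\,\Phi^{-1}(1-\alpha)^2=\Gamma(s)\,\Phi^{-1}(1-\alpha)^2 .$$

Only one covariance matrix was used, so knowing it does not help.

*Part 2.* Start from $Z=G^{1/2}$ and multiply on the left by an orthogonal matrix that sends $z$ to the first coordinate vector. The Gram matrix is unchanged, and the covariance above is now diagonal. The diagonal entries of $P_S$ are at most $1/N$. The argument for part 3 applies unchanged. ∎

*Generalized least squares.* In the same construction, let $\omega\ge1$ be arbitrary. The inverse of the cluster covariance dominates $I-zz'$, and $|\Pi_{S_k}z|_2^2\le1/2$. So generalized least squares on $S_k$ has risk at most $2s/n$ for every $\omega$. The testing argument then bounds the inflation relative to that risk below by $\omega\,\Phi^{-1}(1-\alpha)^2/(2s)$, which is unbounded in $\omega$.

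### A.6. Proof of Theorem 5

Let $\omega=e^{2L/m-2}\ge1$. Under $\mathrm Q$, let all observations be independent $\mathrm N(0,\omega)$. Under $\mathrm P_j$, replace the observations in group $j$ by independent $\mathrm N(\sqrt\omega,1)$ variables. Under $\mathrm P_j$, the ratio $\|f\|^2/v_{\{j\}}(\Sigma)$ equals $m\omega$.

Suppose (5.1) holds with $M<m\omega$, and let $E=\{\widehat f\ne0\}$. Then $\mathrm Q(E)\le\alpha$ and $\mathrm P_j(E)\ge1-\alpha$ for every $j$.

The likelihood ratios $d\mathrm P_j/d\mathrm Q$ are independent under $\mathrm Q$ and have mean one. Their second moment is

$$\Big[\frac{\omega}{\sqrt{2\omega-1}}\exp\Big(\frac{\omega}{2\omega-1}\Big)\Big]^m\le(e\sqrt\omega)^m=\frac p{4\alpha}.$$

Their average therefore has second moment at most $1+1/(4\alpha)$. By Cauchy–Schwarz,

$$(1-\alpha)^2\le\alpha\big(1+1/(4\alpha)\big)\le1/2 .$$

This is impossible for $\alpha\le1/4$. Hence $\mathcal R(X)\ge m\omega$. ∎

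### A.7. Proof of Theorem 6

In both parts the covariates are constant on cells of $N$ observations, so all leverages are at most $1/N$.

*Part 1.* Use three cells. Before normalization, let the covariates take the cell values

$$X_1=(1,1,0),\qquad X_2=(1,-1,0),\qquad X_3=(1,0,\tfrac12).$$

Their squared multiple correlations with the other two covariates are $2/3$, $2/3$ and $4/5$. Thus $\Gamma(2)=5$. Let $f=t(X_1+X_2)$, and let the cell variances be $(1,1,\omega)$. Then $v_{S_0}(\Sigma)=2/n$.

Fix $\omega$ and let $t\to\infty$. At the first step, the squared correlations with $y$ converge to $1/2$, $1/2$ and $4/5$. The squared Eicker–White $t$-statistics converge to $2N$, $2N$ and $12.5N$. With probability tending to one, the final model is therefore empty or contains $X_3$.

If such a model is not $\{1,2,3\}$, its span does not contain $f$, and the squared error is at least a positive multiple of $t^2$. If it is $\{1,2,3\}$, the fit in the third cell is the cell mean of the disturbances. That cell contributes a squared error distributed as $(\omega/n)\chi^2_1$. Choose $\omega$ large, and then $t$ large.

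*Part 2.* Use $s+1$ cells. Let $X_1,\dots,X_s$ and $w$ be their normalized indicators, and let the last covariate be

$$X_{s+1}=2^{-1/2}\Big(w+s^{-1/2}\sum_{k\le s}X_k\Big).$$

The eigenvalues of $G$ lie between $1-2^{-1/2}$ and $1+2^{-1/2}$, so $\Gamma(s)\le6$ by (2.1). Give the last cell variance $\omega$ and the other cells variance $1/\omega$. Compare the means

$$f_1=X_{s+1},\qquad f_2=(2s)^{-1/2}\sum_{k\le s}X_k .$$

They differ only on the last cell, so the total variation distance between the two models tends to zero as $\omega\to\infty$.

Under $f_2$, the benchmark risk is $s/(n\omega)$, which also tends to zero. By linear independence, $f_2$ is at a positive distance from the span of any set of fewer than $s$ covariates. For large $\omega$, (5.1) therefore forces $|\widehat\theta|_0\ge s$ with probability at least $1-\alpha$ under $f_2$. The same event then has probability at least $1-2\alpha$ under $f_1$. ∎
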